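# Convex realization of an implicit iterative sequence for monotone operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a maximal monotone operator in a smooth, strictly convex, and reflexive real Banach space, and let $x_n=\beta_n(J+\lambda_nA)^{-1}Jx_n$, where $\beta_n\in[0,1)$ and $\inf_n\lambda_n>0$. We prove that, after an explicit change of parameters, the same sequence is generated by the subdifferential of a Lipschitz convex function whose minimizers are the zeros of $A$. The change depends on neither the operator nor the space. When $\lambda_n$ is constant, only $\beta_n$ changes, and $1-\beta$ is replaced by a quantity of order $(1-\beta)e^{-1/(1-\beta)}$. Among changes of $\beta$ that do not depend on the operator, this order is optimal, already in the Euclidean plane. For an individual operator with a zero, a subexponential change suffices, but no fixed subexponential rate serves all such operators.

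**MSC:** 47H05; 47J25; 90C25

**Keywords:** Banach space; monotone operator; convex minimization; implicit iteration; Tikhonov regularization; variational inequality

## 1 Introduction

Most monotone operators are not subdifferentials, and an algorithm can usually detect the difference. For instance, a proximal point sequence of a convex function in a Hilbert space is self-contracted, that is, $\|x_{n+1}-x_m\|\le\|x_n-x_m\|$ for $m>n$; see [1]. For the operator $y\mapsto i\varepsilon y$ on $\mathbb C$, the same method produces the spiral $(1+i\varepsilon)^{-n}$, which violates this inequality when $\varepsilon>0$ is small.

Kohsaka [2], building on [3], studied the implicit scheme
$$x_n=\beta_n(J+\lambda_nA)^{-1}Jx_n, \tag{1.1}$$
where $A\colon X\to2^{X^*}$ is maximal monotone, $J$ is the normalized duality mapping, $\beta_n\in[0,1)$, and $\inf_n\lambda_n>0$. Under assumptions on $X$ and on the domain of $A$, he proved that $\{x_n\}$ converges strongly to the zero of least norm if $\beta_n\to1$. He applied this to variational inequalities and to the case $A=\partial f$, in which (1.1) reads
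$$x_n=\beta_n\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda_n}\phi(y,x_n)\Big\}, \tag{1.2}$$
with $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$.

We ask whether (1.1) can produce any sequence that its special case (1.2) cannot. The answer is no, in every smooth, strictly convex, and reflexive space. Moreover, $f$ can be taken Lipschitz, with $\operatorname{argmin}f=A^{-1}0$; see Theorem 3.1 and Corollary 5.1. If $\lambda_n$ is constant, it suffices to replace $\beta_n$ by $h_0(\beta_n)$, where
$$h_0(\beta)=\frac{6\beta}{6\beta+(1-\beta)(2-\beta)e^{-1/(1-\beta)}}. \tag{1.3}$$
The exponential factor cannot be avoided; see Theorem 4.1.

The closest earlier results that we know concern inverse problems for convex functions in Euclidean spaces. Durand-Cartagena and Lemenant [4] showed that sufficiently smooth strongly self-contracted curves are reparametrized convex gradient flows. Bolte and Pauwels [5], strengthening an example of Torralba, used convex interpolation to construct Tikhonov paths of infinite length. Fitzpatrick's function [6] turns a monotone inclusion into a convex problem with the same solutions, but it is not designed to preserve iterates.

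We build $f$ as a supremum of affine functions, as Rockafellar [7] did for cyclically monotone sets. The new step is to produce such a set from the resolvent curve of an arbitrary maximal monotone operator, by rescaling both the points and the functionals. Rescaling the functionals alone can fail even on a short arc; see Example 4.4.

Section 2 collects facts about the resolvent curve. Section 3 contains the construction of $f$, and Section 4 shows its optimality. In Section 5, we return to (1.1) and also treat Browder's curve for nonexpansive mappings.

## 2 Preliminaries

In what follows, $X$ is a smooth, strictly convex, and reflexive real Banach space, and $A\colon X\to2^{X^*}$ is maximal monotone. The mapping $J$ is single-valued, homogeneous, and strictly monotone. The set $A^{-1}0$ is closed and convex. When it is nonempty, $p$ denotes its element of least norm.

The subdifferential of a proper lower semicontinuous convex function is maximal monotone [8], and $J+tA$ is surjective for each $t>0$ [9]. Hence there is a unique $y_A(t)$ such that $0\in Jy_A(t)+tAy_A(t)$. We call $y_A$ the *resolvent curve* of $A$.

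**Lemma 2.1** *For $\beta\in[0,1)$ and $\lambda>0$, the equation $x=\beta(J+\lambda A)^{-1}Jx$ has the unique solution*
$$x_A(\beta,\lambda)=\beta\,y_A\big(\lambda/(1-\beta)\big).$$

*Proof* The solutions are the points $\beta y$ with $y=(J+\lambda A)^{-1}J(\beta y)$. This condition means that $0\in(1-\beta)Jy+\lambda Ay$. □

We write
$$z(t)=\frac{y_A(t)}t,\qquad q(t)=\|z(t)\|,\qquad r(t)=\|y_A(t)\|=tq(t).$$
Thus $-Jz(t)\in A(tz(t))$. If $0\in A0$, then $z\equiv0$. Otherwise $q>0$ everywhere. The next lemma is essentially classical; compare [10].

**Lemma 2.2** *The following hold:*

(i) *for all $s,t>0$,*
$$0\le t\big(q(s)q(t)-\langle z(t),Jz(s)\rangle\big)\le\big(q(s)-q(t)\big)\big(r(t)-r(s)\big);$$

(ii) *$r$ is nondecreasing and $q$ is nonincreasing;*

(iii) *$\langle v,Jz(t)\rangle\ge tq(t)^2$ for all $v\in A^{-1}0$ and $t>0$;*

(iv) *$r$ is bounded if and only if $A^{-1}0\neq\emptyset$, and in this case $y_A(t)\rightharpoonup p$ and $r(t)\to\|p\|$ as $t\to\infty$.*

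*Proof* Monotonicity and $\langle z(s),Jz(t)\rangle\le q(s)q(t)$ give
$$0\le t\langle z(t),Jz(s)\rangle+sq(s)q(t)-tq(t)^2-sq(s)^2.$$
This is the second inequality in (i), and the first is clear.

Let $s<t$. If $r(t)<r(s)$, then $q(t)<q(s)$. If $q(t)>q(s)$, then $r(t)>r(s)$. Either case contradicts (i), so (ii) holds.

Part (iii) is monotonicity applied to $(v,0)$ and $(tz(t),-Jz(t))$. It gives $r\le\|p\|$ when $A^{-1}0\ne\emptyset$. Conversely, suppose that $r$ is bounded. Then $\|Jz(t)\|\to0$ as $t\to\infty$. By maximality, every weak subsequential limit of $y_A(t)$ is a zero of $A$. Its norm is at most $\lim r\le\|p\|$, so it equals $p$, and (iv) follows. □

By (ii), $r$ and $q$ are locally Lipschitz and $0\le r'\le q$. Relations involving derivatives are understood almost everywhere. If $0\notin A0$, we put
$$\Theta(t)=\int_1^t\frac{r'(\tau)}{q(\tau)}\,d\tau=\log\frac{r(t)}{r(1)}+\int_1^t\log\frac{r(t)}{r(\tau)}\,d\tau\qquad(t\ge1). \tag{2.1}$$
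The second equality is an integration by parts. We have $0\le\Theta'\le1$. If $A^{-1}0\ne\emptyset$, then (iv) shows that $\Theta(t)=o(t)$.

## 3 Realization by a convex function

The following is our main result.

**Theorem 3.1** *Let $X$ be a smooth, strictly convex, and reflexive real Banach space and $A\colon X\to2^{X^*}$ a maximal monotone operator. Define $b$ on $[1,\infty)$ either by*
$$b(t)=\frac{t+1}{6t}\,e^{-t} \tag{3.1}$$
*or, provided that $0\notin A0$, by*
$$b(t)=\frac1{20t}\,e^{-8\Theta(t)}. \tag{3.2}$$
*Then there is a Lipschitz convex function $f\colon X\to\mathbb R$ such that:*

(i) *$\operatorname{argmin}f=A^{-1}0$;*

(ii) *$x_A(\beta,\lambda)=x_{\partial f}(\beta',\lambda')$ for all $\beta\in[0,1)$ and $\lambda\ge1$, where*
$$t=\frac\lambda{1-\beta},\qquad\beta'=\frac{\beta t}{t-1+b(t)}\in[\beta,1),\qquad\lambda'=1+\frac{\lambda-1}{b(t)}\ge\lambda.$$

The proof uses three lemmas, in which we assume that $0\notin A0$.

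By a *weight* we mean a positive, nonincreasing, locally Lipschitz function $b$ on $[1,\infty)$ such that
$$\eta(t):=b(t)-tb'(t)\le\tfrac12.$$
In particular, $b\le1/2$ and $|b'|\le1/2$. Put $c(t)=t-1+b(t)$ and $R=cq$. Since $r'=q+tq'$, we have
$$R'=(1+b')r'-(1-\eta)q'\ge\tfrac12(r'-q')\ge\frac q{2t}>0. \tag{3.3}$$
We say that $b$ is *admissible* if, for all $s,t\ge1$,
$$I(s,t):=\int_s^t\big(b(s)q(s)-b(\tau)q(\tau)\big)R'(\tau)\,d\tau\ \ge\ b(s)\big(q(s)-q(t)\big)\big(r(t)-r(s)\big). \tag{3.4}$$
Integrals are oriented, and both orders of $s$ and $t$ are required.

**Lemma 3.2** *If $b$ is an admissible weight, then there is a Lipschitz convex function $f$ such that $\operatorname{argmin}f=A^{-1}0$ and*
$$y_{\partial f}\big(c(t)/b(t)\big)=c(t)z(t)\qquad(t\ge1). \tag{3.5}$$

*Proof* Put $u(t)=c(t)z(t)$ and
$$F(t)=-\int_1^tbqR'\,d\tau,\qquad\ell_s(x)=F(s)-b(s)\langle x-u(s),Jz(s)\rangle.$$
By (3.3), $F$ decreases strictly to some $F_\infty\in[-\infty,0)$. Let $\mathcal L$ be the family of all $q(1)$-Lipschitz affine functions $\ell$ such that
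$$\ell(u(t))\le F(t)\ \text{ for all }t\ge1,\qquad\ell(v)\le F_\infty\ \text{ for all }v\in A^{-1}0.$$

We first show that $\ell_s\in\mathcal L$. Its Lipschitz constant is $b(s)q(s)\le q(1)$. Direct substitution gives
$$F(t)-\ell_s(u(t))=I(s,t)-b(s)c(t)\big(q(s)q(t)-\langle z(t),Jz(s)\rangle\big).$$
This is nonnegative by $c(t)\le t$, Lemma 2.2(i), and (3.4).

Suppose that $v\in A^{-1}0$. Then $q(t)\to0$, and both $r(t)$ and $R(t)$ tend to $\|p\|$. Letting $t\to\infty$ in (3.4), we obtain
$$F(s)-F_\infty\le b(s)\big(s-c(s)\big)q(s)^2.$$
Thus $F_\infty$ is finite, and Lemma 2.2(iii) gives
$$\ell_s(v)\le F(s)-b(s)\big(s-c(s)\big)q(s)^2\le F_\infty.$$
Hence $\ell_s\in\mathcal L$.

Let $f=\sup\mathcal L$. This function is convex and Lipschitz, and $f(u(s))=F(s)=\ell_s(u(s))$. Therefore $-b(s)Jz(s)\in\partial f(u(s))$, which is (3.5).

It remains to identify the minimizers. If $A^{-1}0=\emptyset$, then $\|u(t)\|\ge r(t)-q(t)\to\infty$. By (3.5) and Lemma 2.2(iv) applied to $\partial f$, the function $f$ has no minimizer.

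Now let $A^{-1}0\ne\emptyset$. The constant $F_\infty$ belongs to $\mathcal L$, so $f\ge F_\infty$, with equality on $A^{-1}0$. Given $x\notin A^{-1}0$, choose a continuous affine function $\ell$ that is positive at $x$ and negative on $A^{-1}0$. Since $u(t)\rightharpoonup p$, there is $T$ such that $\ell(u(t))<0$ for $t\ge T$. On $[1,T]$, the function $\ell\circ u$ is bounded and $F\ge F(T)>F_\infty$. Thus $F_\infty+\varepsilon\ell\in\mathcal L$ for small $\varepsilon>0$, and so $f(x)>F_\infty$. □

**Lemma 3.3** *The function (3.1) is an admissible weight.*

*Proof* We have
$$t|b'(t)|=\tfrac16\big(t+1+\tfrac1t\big)e^{-t},\qquad\eta(t)=\tfrac16\big(t+2+\tfrac2t\big)e^{-t}.$$
Both functions decrease, and $\eta(1)<1/2$, so $b$ is a weight.

The function $k=|b'|/b=1+1/(t^2+t)$ satisfies $k'\ge-3/4$. Hence $(1/b)''=(k^2+k')/b>0$, so $1/b$ is convex. We also have
$$b\le(1-\eta)|b'|. \tag{3.6}$$
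Indeed, (3.6) is equivalent to $(t^2+t+1)\eta\le1$, that is, to
$$t^3+3t^2+5t+4+2/t\le6e^t.$$
For $t\ge1$, this follows from $6e^t\ge t^3+3t^2+6t+6$.

Fix $s,t\ge1$. Since (3.4) is homogeneous in $q$, we may normalize $q(s)=1$. Put $m=r(t)$. By Lemma 2.2(ii), $m$ lies between $s$ and $t$. The right-hand side of (3.4) equals $b(s)(1-m/t)(m-s)$. Integration by parts gives
$$I(s,t)=\Big[b(s)cq-\tfrac12bcq^2\Big]_s^t-\frac12\int_s^t\big(b-(\tau-1)b'\big)q^2\,d\tau. \tag{3.7}$$

Define $\bar q(\tau)=1$ between $s$ and $m$, and $\bar q(\tau)=m/\tau$ between $m$ and $t$. Then $\bar q$ agrees with $q$ at $s$ and $t$. By Lemma 2.2(ii), $q\le\bar q$ if $s<t$, and $q\ge\bar q$ if $t<s$. Since $b-(\tau-1)b'>0$, formula (3.7) shows that replacing $q$ by $\bar q$ does not increase $I(s,t)$ in either case. Using $(c/\tau)'=(1-\eta)/\tau^2$, we obtain
$$I(s,t)\ge P+\int_m^t\Big(b(s)-\frac{m\,b(\tau)}\tau\Big)\big(1-\eta(\tau)\big)\frac m{\tau^2}\,d\tau, \tag{3.8}$$
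where
$$P=\int_s^m\big(b(s)-b\big)(1+b')\,d\tau\ge0.$$

Suppose first that $t<s$. For $\tau\in[t,m]$, (3.6) and the convexity of $1/b$ yield
$$\Big(\frac{m\,b(\tau)}\tau-b(s)\Big)\big(1-\eta(\tau)\big)\ge\big(b(\tau)-b(s)\big)\frac{b(\tau)}{|b'(\tau)|}\ge b(s)(s-\tau)\ge b(s)(s-m).$$
Thus (3.8) gives $I(s,t)\ge b(s)(s-m)(m/t-1)$, as required.

Suppose next that $s<t$, and put $N=(b(s)-b(m))(1-\eta(m))$. Since $b$ and $\eta$ decrease, (3.8) gives
$$I(s,t)\ge P+(1-m/t)N\ge(1-m/t)(P+N).$$
Both $\int_s^m(b(s)-b)|b'|\,d\tau$ and $\int_s^m(b-b(m))|b'|\,d\tau$ equal $\frac12(b(s)-b(m))^2$. Hence
$$P+N-b(s)(m-s)=\int_s^m\Big[\big(1-b-m|b'(m)|\big)|b'|-b\Big]d\tau.$$
Since $\tau|b'(\tau)|$ decreases, the integrand is at least $(1-\eta)|b'|-b$, which is nonnegative by (3.6). This proves (3.4). □

**Lemma 3.4** *The function (3.2) is an admissible weight.*

*Proof* We have $-b'/b=1/t+8\Theta'\in(0,9]$ and $\eta\le(2+8t)/(20t)\le1/2$. Thus $b$ is a weight.

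Multiplying $q$ by a positive constant does not affect $\Theta$, so we again normalize $q(s)=1$. Put
$$\psi=\frac{bq}{b(s)},\qquad\sigma=|r-r(s)|,\qquad\Delta=|q-1|.$$
We must show that $\int_s^t(1-\psi)R'\,d\tau\ge\sigma(t)\Delta(t)$.

Let $t<s$. For $\tau\in[t,s]$, we have $\Theta(s)-\Theta(\tau)\ge\sigma(\tau)/q(\tau)$. Hence $\psi\ge qe^{\sigma/q}\ge1+\Delta+\sigma$. By (3.3), $R'\ge-\frac12(\sigma+\Delta)'$. Therefore
$$\int_t^s(\psi-1)R'\,d\tau\ge\tfrac14\big(\sigma(t)+\Delta(t)\big)^2\ge\sigma(t)\Delta(t).$$

Let $s<t$. On $[s,t]$, we have $\Theta-\Theta(s)\ge\sigma$. With $\nu=e^{-8\sigma}$, it follows that $\psi\le\min\{\nu,q\}$ and $|b'|\le9b\le\nu/2$. Since $(1-\nu)(1-\nu/2)\ge1-\sqrt\nu$ for $\nu\in[0,1]$, the equality in (3.3) gives
$$(1-\psi)R'\ge(1-e^{-4\sigma})\sigma'+\tfrac12\Delta\Delta'.$$
Integrate, and write $a=q(t)$ and $\xi=4\sigma(t)$. Then
$$4\Big(\int_s^t(1-\psi)R'\,d\tau-\sigma(t)\Delta(t)\Big)\ge a\xi+e^{-\xi}-1+(1-a)^2.$$
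The minimum of the right-hand side over $\xi\in\mathbb R$ is $a(a-1-\log a)\ge0$. □

*The proof of Theorem 3.1* Since $\beta t=t-\lambda<c(t)\le t$ and $b\le1$, the parameters $\beta'$ and $\lambda'$ lie in the stated ranges.

If $0\in A0$, take $f=\operatorname{dist}(\cdot,A^{-1}0)$. Then (i) holds, and both sides in (ii) vanish.

Otherwise, Lemmas 3.2–3.4 provide $f$ satisfying (i) and (3.5). We have $1-\beta'=(\lambda-1+b(t))/c(t)$, and hence $\lambda'/(1-\beta')=c(t)/b(t)$. By Lemma 2.1,
$$x_{\partial f}(\beta',\lambda')=\beta'c(t)z(t)=\beta tz(t)=x_A(\beta,\lambda).\qquad\square$$

We say that a function $h\colon(0,1)\to[0,1)$ *realizes* $A$ if there is a proper lower semicontinuous convex function $f$ such that
$$x_A(\beta,1)=x_{\partial f}(h(\beta),1)\qquad(0<\beta<1).$$

**Corollary 3.5** *The function $h_0$ in (1.3) realizes every maximal monotone operator on $X$. If $0\notin A0$, then $A$ is also realized by an increasing homeomorphism $h$ of $(0,1)$ such that*
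$$1-h(\beta)\ge\frac{e^{-8\Theta(t)}}{20t^2},\qquad t=\frac1{1-\beta}. \tag{3.9}$$
*In particular, every $A$ with a zero is realized by some $h$ with $1-h(\beta)=e^{-o(t)}$ as $t\to\infty$.*

*Proof* Take $\lambda=1$ in Theorem 3.1, so that $\lambda'=1$ and $1-\beta'=b(t)/c(t)$. The last assertion follows from $\Theta(t)=o(t)$. If $0\in A0$, take $h(\beta)=\beta$. □

**Remark 3.6** If $\|p\|-r(t)=O(1/t)$, then (2.1) gives $\Theta(t)=O(\log t)$. The change of parameter in (3.9) is then polynomial.

## 4 Optimality of the change of parameters

As $\beta\to1$, we have $1-h_0(\beta)\sim\frac16(1-\beta)e^{-1/(1-\beta)}$. We now show that this order is best possible, and that the term $o(t)$ in Corollary 3.5 cannot be improved.

An operator on a real Hilbert space will be called *skew* if it has the form $Ay=S(y-p)$, where $p\ne0$ and $S$ is an injective bounded linear operator with $S^*=-S$. Such an operator is maximal monotone, and its only zero is $p$.

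**Theorem 4.1** *With $t=1/(1-\beta)\to\infty$, the following hold:*

(i) *if $h$ realizes every skew operator on the Euclidean plane, then $1-h(\beta)=O(t^{-1}e^{-t})$;*

(ii) *if $h$ realizes a skew operator $A$, then $1-h(\beta)=O(t^2e^{-\Theta(t)})$;*

(iii) *for each nonnegative function $\omega(t)=o(t)$, there is a skew operator on $\ell^2$ such that every $h$ realizing it satisfies $\liminf\,(1-h(\beta))e^{\omega(t)}=0$.*

All three parts rest on one inequality.

**Lemma 4.2** *Suppose that $h$ realizes a skew operator $A$. Then $h>0$. For $t>1$, put*
$$w(t)=\frac{1-h(1-1/t)}{h(1-1/t)},\qquad\rho(t)=\tfrac12(t-1)^2q(t)^2.$$
*Then $w$ is continuous and decreasing, $\rho$ is increasing, and*
$$\int_t^\infty w\rho'\,d\tau\le(t-1)q(t)^2w(t). \tag{4.1}$$

*Proof* Put $x(t)=x_A(1-1/t,1)=(t-1)z(t)$. This point is nonzero, so $h>0$. The curve $x$ is smooth because $y_A(t)=(\mathrm{Id}+tS)^{-1}tSp$. By Lemma 2.2, its norm increases strictly and $x(t)\to p$ strongly.

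Let $f$ be as in the definition of realization, and let $g$ be its Moreau envelope. Then $g$ is convex and continuously differentiable, with $\nabla g=\mathrm{Id}-(\mathrm{Id}+\partial f)^{-1}$ [11]. Hence
$$\nabla g(x(t))=-w(t)x(t).$$
Thus $w$ is continuous and $x(t)=y_{\nabla g}(1/w(t))$. By Lemma 2.2(ii), $w$ decreases.

Since $S$ is skew, $\langle p-y_A(t),z(t)\rangle=0$. The chain rule and convexity now give
$$\int_t^\infty w\rho'\,d\tau=g(x(t))-g(p)\le w(t)\langle p-x(t),x(t)\rangle=(t-1)q(t)^2w(t).\qquad\square$$

*The proof of (i) of Theorem 4.1* Apply (4.1) to $Ay=i\varepsilon y-1$ on $\mathbb C$, for which $q(t)=(1+\varepsilon^2t^2)^{-1/2}$. The function $w$ does not depend on $\varepsilon$. Letting $\varepsilon\downarrow0$ and using Fatou's lemma, we get
$$E(t):=\int_t^\infty(\tau-1)w(\tau)\,d\tau\le(t-1)w(t)=-E'(t).$$
Thus $E(t)=O(e^{-t})$. For $t\ge3$, we have $1-h(\beta)\le w(t)\le E(t-1)/(t-2)$. □

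*The proof of (ii) of Theorem 4.1* Let $E(t)$ now denote the left-hand side of (4.1). We have
$$\rho'=(t-1)q\,(r'-q')\ge(t-1)q^2\max\{\Theta',1/t\}.$$
Hence $-E'\ge\Theta'E$, and so $E(t)=O(e^{-\Theta(t)})$. Also, $\rho'(t)\ge r(1)^2/(2t^2)$ for $t\ge2$. It follows that $w(t)\le2t^2E(t-1)/r(1)^2$ for $t\ge3$. Since $\Theta(t)\le\Theta(t-1)+1$, the assertion follows. □

*The proof of (iii) of Theorem 4.1* Choose $2\le t_k\uparrow\infty$ such that $2^{-k}t_k\ge k(\omega(t_k)+\log t_k)$ for all $k\ge1$. On complex $\ell^2$, regarded as a real space, let $(Sy)_k=iy_k/t_k$ and $p_k=2^{-k/2}$. Then
$$r(t)^2=\sum_{k\ge1}2^{-k}\frac{t^2}{t_k^2+t^2}\le1.$$
Since $\Theta'=t(r^2)'/(2r^2)$, we obtain
$$\Theta(t_k)\ge\frac{t_k}4\big(r(t_k)^2-r(t_k/2)^2\big)\ge\frac3{40}\,2^{-k}t_k.$$
Thus $t_k^2e^{\omega(t_k)-\Theta(t_k)}\to0$, and (ii) completes the proof. □

The next example shows that in Theorem 3.1 one can neither keep $\beta$ unchanged nor dispense with a positive lower bound on $\lambda$.

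**Example 4.3** Let $Ay=i(y-1)$ on $\mathbb C$, and put $y_0=y_A(1)=(1+i)/2$. Then $x_A(\beta,1-\beta)=\beta y_0$. Let $f$ be proper, lower semicontinuous, and convex, with $\operatorname{argmin}f=\{1\}$. If $\kappa>0$ and $\kappa y_0=y_{\partial f}(t)$, the subgradient inequality gives
$$0<f(\kappa y_0)-f(1)\le\frac{\kappa(1-\kappa)}{2t}. \tag{4.2}$$
Hence $\kappa<1$. In particular, $\beta y_0\ne x_{\partial f}(\beta,\lambda')$ for all $\beta\in(0,1)$ and $\lambda'>0$.

Next, suppose that $0<\beta_n\to1$ and $\beta_ny_0=x_{\partial f}(\beta_n',\lambda_n')$ for all $n$. Then $\kappa_ny_0=y_{\partial f}(t_n)$ for some $t_n>0$ and $\kappa_n\in(\beta_n,1)$. For large $n$, we have $\kappa_n>\kappa_1$ and hence $t_n>t_1$. Now (4.2) and lower semicontinuity give $f(y_0)\le f(1)$, a contradiction.

In (3.5), the resolvent curve is multiplied by $c(t)/t$. Without this factor, even a local realization may be impossible.

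**Example 4.4** Let $\chi(\xi)=e^{-1/|\xi|}$, with $\chi(0)=0$. Give $\mathbb R^2$ a smooth, strictly convex norm whose unit circle contains $(\xi,1-\chi(\xi))$ for small $|\xi|$. Let $A(y_1,y_2)=(y_2-1,-y_1-1)$. For small $\xi\ge0$, put
$$n=1-\chi+\xi\chi',\qquad\kappa=(1-\chi')/n,\qquad y=\kappa\,(\xi,1-\chi).$$
Then $Jy=(\kappa/n)(\chi',1)$ and $-Ay=(1+\kappa\xi)(\chi',1)$. Hence $y$ lies on the resolvent curve of $A$.

The quantity $a=\|y\|^2=\kappa^2$ decreases strictly from $1$ as $\xi$ increases, so we may write $y=\gamma(a)$. As $\xi\downarrow0$, we have $1-a\sim2\chi'$ and
$$\phi(\gamma(1),\gamma(a))=(1-\kappa)^2+2\kappa\Big(1-\frac1n\Big)\sim2\xi\chi'\sim\frac{1-a}{|\log(1-a)|}. \tag{4.3}$$

Suppose that some arc $\gamma([a_0,1])$, with $a_0<1$, lies on the resolvent curve of a subdifferential $\partial f$. Then $-\varepsilon(a)J\gamma(a)\in\partial f(\gamma(a))$, where $\varepsilon$ is positive and, by Lemma 2.2(ii), decreasing. For $\Psi=2f\circ\gamma$, the subgradient inequality reads
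$$\Psi(a')-\Psi(a)+\varepsilon(a)(a'-a)\ge\varepsilon(a)\,\phi(\gamma(a'),\gamma(a))\ge0.$$
Thus $\Psi$ is convex and Lipschitz, with $\Psi'=-\varepsilon$. The bounded function $W(a)=(\Psi(1)-\Psi(a))/(1-a)$ therefore satisfies
$$W'(a)\ge\varepsilon(1)\,\frac{\phi(\gamma(1),\gamma(a))}{(1-a)^2}.$$
By (4.3), the right-hand side is not integrable near $1$. This is a contradiction.

## 5 Results deduced from Theorem 3.1

We first answer the question posed in the introduction.

**Corollary 5.1** *Let $X$ and $A$ be as in Theorem 3.1, and let $\{x_n\}$ satisfy (1.1) with $\beta_n\in[0,1)$ and $\inf_n\lambda_n>0$. Then there are a Lipschitz convex function $f$ with $\operatorname{argmin}f=A^{-1}0$ and numbers $\beta_n'\in[\beta_n,1)$ and $\lambda_n'\ge\lambda_n$ such that*
$$x_n=\beta_n'\operatorname*{argmin}_{y\in X}\Big\{f(y)+\frac1{2\lambda_n'}\phi(y,x_n)\Big\}$$
*for all $n$. The new parameters depend only on $\{\beta_n\}$ and $\{\lambda_n\}$. If $\{\lambda_n\}$ is constant, then $\lambda_n'=\lambda_n$ and $\beta_n'=h_0(\beta_n)$.*

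*Proof* Put $\mu=\inf_n\lambda_n$. Since $x_A(\beta,\lambda)=x_{\mu A}(\beta,\lambda/\mu)$, we may apply Theorem 3.1 to $\mu A$ with the weight (3.1). We then divide the resulting function by $\mu$ and multiply the resulting step sizes by $\mu$. □

**Remark 5.2** Suppose that a bounded closed convex set $C$ contains $0$ and the domain of $A$. Then $C$ contains the nonempty set $A^{-1}0$ and all the points in (3.5). We may therefore add the indicator function of $C$ to $f$. Consequently, every sequence covered by [2, Theorem 3.5], including those for variational inequalities in [2, Corollary 4.2], is already covered by the minimization result [2, Corollary 4.1], with the same solution set.

The points $x_A(\beta,1)$ also solve ordinary Tikhonov problems.

**Corollary 5.3** *Let $X$ and $A$ be as in Theorem 3.1. There is a Lipschitz convex function $g$ with $\operatorname{argmin}g=A^{-1}0$ such that, for $0<\beta<1$,*
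$$x_A(\beta,1)=\operatorname*{argmin}_{x\in X}\Big\{g(x)+\frac{(1-\beta)(2-\beta)}{12\beta}\,e^{-1/(1-\beta)}\|x\|^2\Big\}. \tag{5.1}$$
*If $X$ is a Hilbert space, then $g$ can be taken differentiable with a $1$-Lipschitz gradient.*

*Proof* Take $f$ from Theorem 3.1 with the weight (3.1), and let
$$g(x)=\min_{y\in X}\big\{f(y)+\tfrac12\|x-y\|^2\big\}.$$
This function is convex and Lipschitz, and it has the same minimizers as $f$.

Write $x=x_A(\beta,1)$ and $h=h_0(\beta)$. Then $x=hy$, where $y=y_{\partial f}(1/(1-h))$. The functional $J(x-y)=-(1-h)Jy$ is a subgradient of $f$ at $y$ and of $\frac12\|\cdot\|^2$ at $x-y$. Hence it belongs to $\partial g(x)$. Thus $0\in\partial g(x)+\frac{1-h}hJx$, which is (5.1). The last assertion is a standard property of the Moreau envelope [11]. □

We finally consider Browder's approximating curve [12].

**Corollary 5.4** *Let $C$ be a closed convex subset of a real Hilbert space with $0\in C$, and let $T\colon C\to C$ be nonexpansive. There is a convex function $g$ with a $1$-Lipschitz gradient, whose minimizers are the fixed points of $T$, with the following property. For each $\alpha\in(0,1)$, the solution of $x=\alpha Tx$ is the minimizer in (5.1) with $\beta=2\alpha/(1+\alpha)$.*

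*Proof* Let $P_C$ be the metric projection onto $C$. The mapping $Q=(\mathrm{Id}+TP_C)/2$ is firmly nonexpansive and has the same fixed points as $T$. By Minty's theorem [13], $Q=(\mathrm{Id}+A)^{-1}$ for a maximal monotone operator $A$. The equation $x=\alpha Tx$ implies $x=\beta Qx$, so $x=x_A(\beta,1)$, and Corollary 5.3 applies. □

## References

1. Daniilidis, A, David, G, Durand-Cartagena, E, Lemenant, A: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. **25**, 1211-1239 (2015)
2. Kohsaka, F: An implicitly defined iterative sequence for monotone operators in Banach spaces. J. Inequal. Appl. **2014**, 181 (2014)
3. Kohsaka, F, Takahashi, W: Strongly convergent net given by a fixed point theorem for firmly nonexpansive type mappings. Appl. Math. Comput. **202**, 760-765 (2008)
4. Durand-Cartagena, E, Lemenant, A: Self-contracted curves are gradient flows of convex functions. Proc. Am. Math. Soc. **147**, 2517-2531 (2019)
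5. Bolte, J, Pauwels, E: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553-603 (2022)
6. Fitzpatrick, S: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. **20**, 59-65 (1988)
7. Rockafellar, RT: Characterization of the subdifferentials of convex functions. Pac. J. Math. **17**, 497-510 (1966)
8. Rockafellar, RT: On the maximal monotonicity of subdifferential mappings. Pac. J. Math. **33**, 209-216 (1970)
9. Rockafellar, RT: On the maximality of sums of nonlinear monotone operators. Trans. Am. Math. Soc. **149**, 75-88 (1970)
10. Browder, FE: Existence and approximation of solutions of nonlinear variational inequalities. Proc. Natl. Acad. Sci. USA **56**, 1080-1086 (1966)
11. Moreau, JJ: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273-299 (1965)
12. Browder, FE: Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces. Arch. Ration. Mech. Anal. **24**, 82-90 (1967)
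13. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
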